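\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\meas}{\operatorname{meas}}
\newenvironment{proof}{\noindent\textit{Proof}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{A Maximum Principle with Measure Multipliers for Diffusively Coupled Sweeping Processes with a Nonsmooth Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Maximum Principle of de Pinho, Ferreira and Smirnov \cite{PFS23} from one sweeping process to a continuum of them, indexed by a smooth bounded domain of $\R^d$ and coupled by the Neumann Laplacian. Their problem is the case $d=0$. The moving set may be nonconvex and its corners may have any angle: it is enough that the active gradients be linearly independent along the optimal state. For local minimizers of class $W^{2,1}_q$, $q>d+2$, subject to finitely many end point constraints and to pointwise state constraints, we obtain a pointwise maximization condition and an adjoint equation with one finite measure for each face. For $d\geq1$, the sign condition is obtained for the sum over the faces, and the functions defining the set are assumed to have Lipschitz Hessians. An example shows that H\"older Hessians are not enough.
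\end{abstract}

\section{Introduction}

Necessary conditions for the controlled sweeping process
\begin{equation}\label{SP}
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U,
\end{equation}
are particularly delicate when the moving set
\begin{equation}\label{setC}
C(t)=\{x\in\R^n:\ \psi^i(t,x)\leq0,\ i=1,\dots,I\}
\end{equation}
has corners. Building on their penalization method \cite{PFS19}, de Pinho, Ferreira and Smirnov proved a Maximum Principle in which each face contributes a finite measure to the adjoint equation \cite[Theorem 4.1]{PFS23}. They assume that the nearly active gradients make no obtuse angles and have a diagonally dominant Gramian matrix.

Nour and Zeidan \cite{NZ} independently treated sets that do not move. Chamoun and Zeidan \cite{CZ} removed the angle condition and the convexity of the velocity sets, and admitted nonsmooth data and a coupled differential equation. Bettiol, Bruneau and Rouot \cite{BBR} covered free end times. These works retain some form of diagonal dominance. Hermosilla and Palladino \cite{HP} do without it, for a free end point and with a different nontriviality condition. In all of them the state is finite dimensional and is swept by finitely many constraints.

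Here we remove this last restriction. We place a copy of \eqref{SP} at each point $\omega$ of a domain $\Omega\subset\R^d$ and let the copies interact by diffusion. With $Q=\,]0,T[\,\times\Omega$, the problem is
$$
(P)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(c,\Lambda x(T))\\[1mm]
\mbox{over processes $(c,x,u)$ such that}\\[1mm]
\quad \partial_tx-\Delta x\in f(t,\omega,x,u)-N_{C(t)}(x),\quad u\in U,\quad\mbox{a.e. in }Q,\\[1mm]
\quad \partial_{\bf n}x=0\ \mbox{ on }]0,T[\,\times\partial\Omega,\qquad x(0)=Ec,\\[1mm]
\quad (c,\Lambda x(T))\in S,\qquad g(\sigma,x(\sigma))\leq0\ \mbox{ for all }\sigma=(t,\omega)\in\Sigma.
\end{array}\right.
$$
The vector $c$ parametrizes the initial state, $\Lambda$ collects finitely many linear observations of the final state (point values are allowed), and $\Sigma\subset\bar Q$ is compact. The choice $\Sigma=\{T\}\times\bar\Omega$ gives a pointwise end point constraint. For $d=0$ we agree that $\Omega$ is one point of unit mass and that space derivatives are zero. With $E$ and $\Lambda$ the identity, $S=C_0\times C_T$ and $\Sigma=\emptyset$, this is the problem of \cite{PFS23}.

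For $d\geq1$ the state is swept by a continuum of constraints, and the dynamics is an obstacle problem for a parabolic system. For scalar obstacle problems, measure multipliers are classical: one tests the penalized adjoint equation with the sign of the costate \cite{Barbu}; see \cite{He} for state constraints. First order conditions for the vector Allen--Cahn inequality in a simplex are derived in \cite{FS}. We know of no earlier result giving measure multipliers for parabolic systems whose constraint set has curved faces meeting at arbitrary angles.

Our main result, Theorem \ref{main}, gives them in every dimension $d$, for minimizers of class $W^{2,1}_q$, $q>d+2$. Its constraint qualification holds when the active gradients are linearly independent, and also for polyhedra with fixed normals and nonempty interior. For $d=0$ it yields the conclusions of \cite[Theorem 4.1]{PFS23} under weaker hypotheses, with the sign condition read on the nonatomic parts of the measures (at atoms it can fail). For $d\geq1$ we need the Hessians of the $\psi^i$ to be Lipschitz in $x$, and we show that the theorem is false if they are only H\"older of every exponent below one.

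The result has some limits. All components of $x$ diffuse at the same rate. For $d\geq1$ the sign condition concerns only the sum over the faces. We do not treat the nonsmooth dynamics of \cite{CZ} or the free end times of \cite{BBR}.

The central step is an $L^1$ bound for the penalized adjoint equation. In \cite{PFS23} such a bound comes from differentiating $\sum_i|\la\nabla\psi^i,p\ra|$, which is where diagonal dominance is used. We replace this sum by a seminorm built for each corner. Being convex, the seminorm satisfies Kato's inequality \cite{Kato} and is therefore compatible with the Laplacian. The errors caused by curvature are absorbed by the smoothing of the heat kernel. Since the estimate uses only the $L^1$ norm of the data, it also accommodates pointwise constraints.

Section \ref{Prel} contains the assumptions, the approximating systems and their convergence. Section \ref{ApFam} constructs approximating problems and derives their necessary conditions. Section \ref{MP} proves the $L^1$ bound and the Maximum Principle. Section \ref{Ex} gives two examples.

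\section{Preliminaries}\label{Prel}

\noindent{\bf Notation}

If $d\geq1$, $\Omega$ is a bounded domain with $C^\infty$ boundary and outer normal $\bf n$. We write $D=(D_1,\dots,D_d)$ for derivatives in $\omega$, and $\nabla$, $\nabla^2$ for derivatives in the state variable. A star denotes the transpose or adjoint, $s_+=\max(s,0)$, and $\mathbb B$ is a closed unit ball. The normal cone $N_S$ and the subdifferential $\partial\phi$ are the limiting ones; see \cite{RW,Vinter} for their calculus and for Ekeland's theorem. The letter $K$ denotes constants that may change from line to line but do not depend on the penalty parameter or on the control.

Fix $q>d+2$, let $q'=q/(q-1)$, and write $\|\cdot\|_r$ for $L^r$ norms. Set
$$
W=\{x:\ x,\ \partial_tx,\ Dx,\ D^2x\in L^q(Q),\ \partial_{\bf n}x=0\},\qquad
X=L^{q'}(0,T;W^{1,q'}(\Omega)),
$$
both consisting of $\R^n$-valued functions. We use the following classical facts, which are trivial for $d=0$.

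\begin{itemize}
\item[F1:] (\cite[Chapters II and IV]{LSU}.) If $x\in W$, then $x$ and $Dx$ are continuous on $\bar Q$, and $W$ embeds compactly in $C(\bar Q)$. For $F\in L^q(Q)$ and $x_0\in C^2(\bar\Omega)$ with $\partial_{\bf n}x_0=0$, the problem $\partial_tx-\Delta x=F$, $x(0)=x_0$, has a unique solution in $W$, and
$$\|x\|_W+\|x\|_\infty+\|Dx\|_\infty\leq K(\|F\|_q+\|x_0\|_{C^2}).$$
Truncating $F$ gives the same estimate, with the same $K$, on $Q_\tau=\,]0,\tau[\,\times\Omega$ for every $\tau\leq T$.

\item[F2:] (Gagliardo--Nirenberg \cite{Nir}.) For functions on $\Omega$,
\begin{gather*}
\|Dy\|_{2q}^2\leq K\|y\|_\infty\|y\|_{W^{2,q}},\qquad
\|y\|_{2q'}^2\leq K\|y\|_2^{2-d/q}\|y\|_{W^{1,2}}^{d/q},\\
\|y\|_\infty^{d+2}\leq K\|y\|_2^2\|y\|_{W^{1,\infty}}^d.
\end{gather*}

\item[F3:] (\cite{GM}.) The Neumann heat kernel $\Gamma(t,\omega,\omega')$ is nonnegative, has unit integral in each space variable, and is smooth for $t>0$. For $0<t\leq T$,
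$$\Gamma+\sqrt t\,|D_\omega\Gamma|\leq Kt^{-d/2}e^{-|\omega-\omega'|^2/(Kt)}.$$
\end{itemize}

\begin{definition}
An admissible process is a triple $(c,x,u)$, with $c\in\R^l$, $x\in W$ and $u:Q\to U$ measurable, that satisfies the constraints of $(P)$. An admissible process $(\hat c,\hat x,\hat u)$ is a local minimizer if it minimizes the cost among the admissible processes for which $|c-\hat c|+\|x-\hat x\|_\infty+\meas\{u\neq\hat u\}$ is sufficiently small.
\end{definition}

From now on $(\hat c,\hat x,\hat u)$ is a local minimizer and
$$\mathcal K=\{(t,\hat x(t,\omega)):\ (t,\omega)\in\bar Q\}.$$

\noindent{\bf Assumptions on the data of $\mathbf{(P)}$}
\begin{itemize}
\item[A1:] The functions $\psi^i$ are $C^2$ on $[0,T]\times\R^n$. If $d\geq1$, then $\nabla^2\psi^i$ is locally Lipschitz in $x$, uniformly in $t$.

\item[A2:] Let $(t_0,x_0)\in\mathcal K$, let $J=\{i:\psi^i(t_0,x_0)=0\}$, and let $A(t,x)$ be the matrix with columns $\nabla\psi^i(t,x)$, $i\in J$. Then $\ker A(t,x)$ is the same subspace of $\R^J$ for all $(t,x)$ near $(t_0,x_0)$, and it contains no nonzero vector with nonnegative entries.

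\item[A3:] $U\subset\R^m$. The function $f$ is measurable in $(t,\omega)$, continuous in $(x,u)$ and $C^1$ in $x$. There are $M,\delta>0$ such that $|f|\leq M$ and $|\nabla f|\leq M$ whenever $u\in U$ and $|x-\hat x(t,\omega)|\leq\delta$.

\item[A4:] The maps $E:\R^l\to C^2(\bar\Omega;\R^n)$ and $\Lambda:C(\bar\Omega;\R^n)\to\R^{l'}$ are linear and bounded, and $\partial_{\bf n}Ec=0$ for all $c$. The set $S$ is closed, and $Ec$ takes values in $C(0)$ whenever $(c,e)\in S$.

\item[A5:] The function $\phi$ is locally Lipschitz. The compact set $\Sigma$ may be empty, and $g:\Sigma\times\R^n\to\R$ and $\nabla g$ are continuous.
\end{itemize}

Assumption A2 holds if the active gradients are linearly independent on $\mathcal K$, in particular under diagonal dominance. It also holds if $\psi^i=\la a^i,x\ra-b^i(t)$ with $a^i\neq0$ and each $C(t)$ has nonempty interior. Several state constraints are covered by taking for $\Sigma$ a finite disjoint union of compact subsets of $\bar Q$; the proofs do not change.

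We call the region $|x-\hat x(t,\omega)|\leq\delta$ the \emph{tube}. By A2 and compactness, we can reduce $\delta$ and find $\kappa>0$ such that, in the tube,
\begin{equation}\label{pli}
\Big|\sum_i\xi^i\nabla\psi^i(t,x)\Big|\geq\kappa|\xi|
\quad\mbox{if $\xi\geq0$ and $\xi^i=0$ whenever $\psi^i(t,x)<0$}.
\end{equation}
At points of $C(t)$ in the tube, $N_{C(t)}(x)$ is therefore generated by the active gradients \cite[Theorem 6.14]{RW}. By measurable selection and \eqref{pli}, the minimizer satisfies
\begin{equation}\label{state}
\partial_tx-\Delta x=f(t,\omega,x,u)-\sum_i\xi^i\nabla\psi^i(t,x),\qquad x(0)=Ec,
\end{equation}
with nonnegative $\xi^i\in L^q(Q)$ that vanish where $\psi^i(t,\hat x)<0$.

The approximating system is \eqref{state} with
\begin{equation}\label{pen}
\xi^i=\gamma\,\big(\psi^i(t,x)_+\big)^2,\qquad\gamma>0.
\end{equation}
This plays the role of the exponential penalty of \cite{PFS19,PFS23}. It has the convenience that inactive constraints contribute nothing.

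Let $x\in W$ solve \eqref{state} in the tube, and put $\Psi^i=\psi^i(t,x)$ and $a^i=\nabla\psi^i(t,x)$. The chain rule gives $\partial_{\bf n}\Psi^i=0$ and
\begin{equation}\label{Psi}
\partial_t\Psi^i-\Delta\Psi^i=r^i-\Big\la a^i,\sum_j\xi^ja^j\Big\ra,\qquad |r|\leq K(1+|Dx|^2),
\end{equation}
where $r^i=\partial_t\psi^i+\la a^i,f\ra-\sum_{j=1}^d\la\nabla^2\psi^iD_jx,D_jx\ra$.

\begin{theorem}\label{T1}
Assume A1--A4. After reducing $\delta$, there are $\delta_1,\gamma_1>0$ with the following properties. Let $Ec$ take values in $C(0)$, let $u:Q\to U$ be measurable, and suppose that $|c-\hat c|+\meas\{u\neq\hat u\}\leq\delta_1$.

For $\gamma\geq\gamma_1$, system \eqref{state}--\eqref{pen} has a unique solution $x_\gamma\in W$ in the tube, and
\begin{equation}\label{bounds}
\|x_\gamma-\hat x\|_\infty\leq\delta/2,\qquad\|x_\gamma\|_W+\|\xi_\gamma\|_q\leq K.
\end{equation}
As $\gamma\to\infty$, $x_\gamma$ converges uniformly to a solution $x_\infty\in W$ of the inclusion in $(P)$. For $(c,u)=(\hat c,\hat u)$ the limit is $\hat x$. For two such pairs $(c,u)$, $(c',u')$ and $\gamma,\gamma'\in[\gamma_1,\infty]$,
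\begin{equation}\label{stab}
\|x_\gamma-x'_{\gamma'}\|_\infty^{d+2}\leq K\big(|c-c'|^2+\meas\{u\neq u'\}+\gamma^{-1/2}+\gamma'^{-1/2}\big).
\end{equation}
If $\gamma=\gamma'<\infty$, the last two terms can be omitted, with a constant that depends on $\gamma$.
\end{theorem}

\begin{proof}
On the right-hand side of \eqref{state}--\eqref{pen}, replace $x$ by its projection onto $\hat x(t,\omega)+\delta\mathbb B$. The nonlinearity becomes bounded and globally Lipschitz, so there is a unique solution $x\in W$. For small $\delta_1\leq1$ it starts inside the tube. Let $[0,\tau]$ be the largest interval on which it stays in the tube. We work on $Q_\tau$.

Let $P(\Psi)=\sum_i(\Psi^i_+)^3$ and $\Pi=P^{(2q-1)/3}$. The function $\Pi$ is nonnegative, convex and $C^2$, and $\Pi(\Psi)=0$ at $t=0$. Moreover,
$$\gamma^{q-1}\partial_i\Pi(\Psi)=(2q-1)\rho^{q-2}\xi^i,\qquad\rho=\gamma P(\Psi)^{2/3}.$$
Here $\rho$ is the $\ell^{3/2}$ norm of $\xi$, so it is comparable to $|\xi|$. Multiply \eqref{Psi} by this expression, sum over $i$ and integrate. The time derivative and the Laplacian both give nonnegative contributions on the left. Hence, by \eqref{pli},
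$$\kappa^2\int_{Q_\tau}\rho^{q-2}|\xi|^2\leq\int_{Q_\tau}\rho^{q-2}|\xi||r|.$$
H\"older's inequality gives $\|\xi\|_q\leq K(1+\|Dx\|_{2q}^2)$. By F1 and the first inequality of F2, applied to $x-\hat x$,
$$\|x\|_W+\|\xi\|_q\leq K\big(1+\|D(x-\hat x)\|_{2q}^2\big)\leq K_1\big(1+\delta\|x-\hat x\|_W\big).$$
The constant $K_1$ does not depend on $\tau$ and remains valid when $\delta$ is reduced. We fix $\delta$ with $K_1\delta\leq1/2$. This gives the second bound in \eqref{bounds} on $Q_\tau$ and, by F1, a bound for $\|Dx\|_\infty$.

Let $x'$ be another such solution, or let $x'=\hat x$ and $\gamma'=\infty$. Put $y=x-x'$, on an interval where both lie in the tube. Where $\xi^i>0$ we have $\psi^i(t,x)\geq0$, so Taylor's formula gives
$$-\la\nabla\psi^i(t,x),y\ra\leq\psi^i(t,x')_++K|y|^2=(\xi'^i/\gamma')^{1/2}+K|y|^2.$$
The same holds with the two solutions exchanged. With $b=K(1+|\xi|+|\xi'|)$ we obtain
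\begin{multline*}
\frac12\frac{d}{dt}\|y(t)\|_2^2+\|Dy(t)\|_2^2\leq\int_\Omega b|y|^2\\
+K\int_\Omega\Big(1_{\{u\neq u'\}}+|\xi|(|\xi'|/\gamma')^{1/2}+|\xi'|(|\xi|/\gamma)^{1/2}\Big).
\end{multline*}
Since $2q/(2q-d)\leq q$, the second inequality of F2 and Young's inequality yield
$$\int_\Omega b|y|^2\leq\|Dy(t)\|_2^2+K\big(1+\|b(t)\|_q^q\big)\|y(t)\|_2^2.$$
Gronwall's lemma now bounds $\sup_t\|y(t)\|_2^2$ by the right-hand side of \eqref{stab}, and the third inequality of F2 gives \eqref{stab} on that interval.

Take $x'=\hat x$, $\delta_1$ small and $\gamma_1$ large. Then $|x-\hat x|\leq\delta/2$ on $Q_\tau$, so $\tau=T$. By \eqref{stab}, $x_\gamma$ converges uniformly. Along a subsequence, $x_\gamma$ and $\xi_\gamma$ converge weakly in $W$ and $L^q$, and the limits satisfy \eqref{state}. Since $\psi^i(t,x_\gamma)_+=(\xi_\gamma^i/\gamma)^{1/2}$, the state $x_\infty$ takes values in $C(t)$. The limit of $\xi^i_\gamma$ vanishes where $\psi^i(t,x_\infty)<0$. Thus $x_\infty$ solves the inclusion, and \eqref{stab} passes to the limit. The comparison with $x'=\hat x$ identifies the limit for $(\hat c,\hat u)$.

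For the last assertion, repeat the energy estimate using the Lipschitz constant of the penalty term in place of Taylor's formula.
\end{proof}

\section{Approximating Family of Optimal Control Problems}\label{ApFam}

We penalize the end point and state constraints and apply Ekeland's theorem twice, first to the sweeping system and then to its approximation. For semilinear parabolic equations, the combination of Ekeland's theorem with rapidly switching variations is found in \cite{Casas,RZ}.

Let $\hat e=\Lambda\hat x(T)$, $\hat w=(\hat c,\hat e,\hat u)$ and $\hat\phi=\phi(\hat c,\hat e)$. On triples $w=(c,e,u)$, with $(c,e)\in S$ and $u:Q\to U$ measurable, consider the complete metric
$$\varrho(w,w')=|(c,e)-(c',e')|+\meas\{u\neq u'\}.$$
Let $Z$ be the closed ball of radius $\delta_1$ about $\hat w$, and write $x^w_\gamma$, $x^w_\infty$ for the states of Theorem \ref{T1}. By \eqref{stab}, we may reduce $\delta_1$ so that all the processes $(c,x^w_\infty,u)$ lie in the neighbourhood where $(\hat c,\hat x,\hat u)$ is optimal.

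Let $\pi$ be a probability measure with support $\Sigma$. For $x\in C(\bar Q)$ define
$$G(x)=\max_{\sigma\in\Sigma}g(\sigma,x(\sigma))_+,\qquad
G_\gamma(x)=\frac1\gamma\log\Big(1+\int_\Sigma e^{\gamma g(\sigma,x(\sigma))}d\pi\Big).$$
If $\Sigma=\emptyset$, take $\pi=0$ and $G=0$. Let $(R_\gamma x)(\sigma)$ be the mean of $x$ over $Q\cap(\sigma+\gamma^{-1}\mathbb B)$. The maps $G_\gamma$ and $R_\gamma$ converge pointwise to $G$ and to the identity of $C(\bar Q)$. They are equi-Lipschitz on bounded sets, so the convergence is uniform on compact sets.

For $\epsilon>0$ consider the vectors
\begin{align*}
\Phi^\epsilon(w)&=\big((\phi(c,e)-\hat\phi+\epsilon^2)_+,\ \Lambda x^w_\infty(T)-e,\ G(x^w_\infty)\big),\\
\Phi^\epsilon_\gamma(w)&=\big((\phi(c,e)-\hat\phi+\epsilon^2)_+,\ \Lambda(R_\gamma x^w_\gamma)(T)-e,\ G_\gamma(R_\gamma x^w_\gamma)\big).
\end{align*}
By Theorem \ref{T1} and F1 they are continuous on $Z$, and
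$$\theta_\gamma:=\sup_Z|\Phi^\epsilon_\gamma-\Phi^\epsilon|\longrightarrow0\quad\mbox{as }\gamma\to\infty.$$

\begin{lemma}\label{Ek}
Let $\epsilon_k=2^{-k}$. For all large $k$ there are $\gamma_k\geq k$ and $w_k=(c_k,e_k,u_k)\in Z$ such that, with $\Phi_k=\Phi^{\epsilon_k}_{\gamma_k}$,
$$\varrho(w_k,\hat w)\leq2\epsilon_k,\qquad\gamma_k|\Phi_k(w_k)|\geq1/\epsilon_k,$$
and $w_k$ solves
$$(AP_k)\qquad\mbox{Minimize }\ |\Phi_k(w)|+2\epsilon_k\varrho(w,w_k)\ \mbox{ over }w\in Z.$$
\end{lemma}

\begin{proof}
Fix $\epsilon=\epsilon_k$. A zero of $\Phi^\epsilon$ would give an admissible process with cost below $\hat\phi$, so $\Phi^\epsilon$ does not vanish on $Z$. Also $|\Phi^\epsilon(\hat w)|=\epsilon^2$. Ekeland's theorem gives $\bar w$, with $\varrho(\bar w,\hat w)\leq\epsilon$, that minimizes $|\Phi^\epsilon|+\epsilon\varrho(\cdot,\bar w)$.

This point minimizes $|\Phi^\epsilon_\gamma|+\epsilon\varrho(\cdot,\bar w)$ up to an error $2\theta_\gamma$. A second application gives $w_\gamma$, with $\varrho(w_\gamma,\bar w)\leq2\theta_\gamma/\epsilon$, that minimizes
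$$|\Phi^\epsilon_\gamma|+\epsilon\varrho(\cdot,\bar w)+\epsilon\varrho(\cdot,w_\gamma).$$
By the triangle inequality it also minimizes $|\Phi^\epsilon_\gamma|+2\epsilon\varrho(\cdot,w_\gamma)$. As $\gamma\to\infty$, we have $w_\gamma\to\bar w$ and $|\Phi^\epsilon_\gamma(w_\gamma)|\to|\Phi^\epsilon(\bar w)|>0$. Any sufficiently large $\gamma$ will do.
\end{proof}

Let $x_k$ and $\xi_k$ be the state and the penalty terms \eqref{pen} for $w_k$ and $\gamma_k$. By \eqref{stab}, $x_k\to\hat x$ uniformly. Since $\sum\epsilon_k<\infty$, at almost every point of $Q$ we have $u_k=\hat u$ for all large $k$.

Write $R_k=R_{\gamma_k}$ and $G_k=G_{\gamma_k}(R_kx_k)\geq0$, and set
$$(\lambda_k,\nu_k,\vartheta_k)=\frac{\Phi_k(w_k)}{|\Phi_k(w_k)|},\qquad
d\mu_k=\vartheta_k\,e^{\gamma_k(g(\sigma,R_kx_k(\sigma))-G_k)}d\pi.$$
The mass of $\mu_k$ is $\vartheta_k(1-e^{-\gamma_kG_k})$, and
$$\vartheta_ke^{-\gamma_kG_k}=\frac{G_ke^{-\gamma_kG_k}}{|\Phi_k(w_k)|}\leq\frac1{\gamma_k|\Phi_k(w_k)|}\leq\epsilon_k.$$
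Therefore
\begin{equation}\label{norm}
\lambda_k^2+|\nu_k|^2+\mu_k(\Sigma)^2\longrightarrow1.
\end{equation}

The derivative of $|\Phi_k|$ with respect to the state, at $x_k$, is the functional
\begin{equation}\label{ell}
\ell_k(z)=\la\nu_k,\Lambda(R_kz)(T)\ra+\int_\Sigma\la\nabla g(\sigma,R_kx_k),R_kz\ra\,d\mu_k
\end{equation}
on $C(\bar Q)$. Because $R_k$ is an averaging operator, $\ell_k(z)=\int_Q\la m_k,z\ra$ for some $m_k\in L^\infty(Q)$. We have $\|m_k\|_1\leq K$, and $m_k$ vanishes at distance greater than $1/\gamma_k$ from $\Sigma\cup(\{T\}\times\bar\Omega)$. Finally, put
\begin{gather*}
a_k^i=\nabla\psi^i(t,x_k),\qquad\beta_k^i=2\gamma_k\psi^i(t,x_k)_+,\\
B_k=-\nabla f(t,\omega,x_k,u_k)^*+\sum_i\xi_k^i\nabla^2\psi^i(t,x_k).
\end{gather*}

\begin{proposition}\label{nco}
Let $p_k\in W$ solve the linear problem
\begin{equation}\label{adj}
\begin{gathered}
\partial_tp_k+\Delta p_k=B_kp_k+\sum_i\eta_k^ia_k^i+m_k,\qquad p_k(T)=0,\\
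\mbox{where}\quad\eta_k^i=\beta_k^i\la a_k^i,p_k\ra.
\end{gathered}
\end{equation}
Then, for large $k$:
\begin{itemize}
\item[{\bf(a)}] (maximization condition) for every $v\in U$,
$$\la p_k,f(t,\omega,x_k,v)-f(t,\omega,x_k,u_k)\ra\leq2\epsilon_k\quad\mbox{a.e. in }Q;$$
\item[{\bf(b)}] (transversality condition)
$$(E^*p_k(0),\nu_k)\in\lambda_k\partial\phi(c_k,e_k)+N_S(c_k,e_k)+2\epsilon_k\mathbb B.$$
\end{itemize}
\end{proposition}

\begin{proof}
Fix $k$ with $2\epsilon_k<\delta_1$, a point $v\in U$ and a measurable set $O\subset Q$. In \eqref{state}--\eqref{pen} with $\gamma=\gamma_k$, replace $f$ by
$$f(\cdot,u_k)+\theta1_O\big(f(\cdot,v)-f(\cdot,u_k)\big).$$
By dominated convergence, the right-hand side is a $C^1$ map of $(x,\theta)\in C(\bar Q)\times\R$ into $L^q(Q)$, near $(x_k,0)$. The linearized equation has bounded coefficients and is uniquely solvable. By F1 and the implicit function theorem, the solution $x^{c,\theta}$ is a $C^1$ function of $(c,\theta)$ near $(c_k,0)$.

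Its derivative $z$ in the direction $(c',\theta')$ satisfies $z(0)=Ec'$ and
$$\partial_tz-\Delta z+B_k^*z+\sum_i\beta_k^i\la a_k^i,z\ra a_k^i=\theta'F,$$
where $F=1_O\big(f(t,\omega,x_k,v)-f(t,\omega,x_k,u_k)\big)$. Multiplying by $p_k$ and integrating by parts, we get
\begin{equation}\label{green}
\ell_k(z)=-\theta'\int_Q\la p_k,F\ra-\la E^*p_k(0),c'\ra.
\end{equation}

First keep $u=u_k$ in $(AP_k)$. Then $(c_k,e_k)$ is a local minimizer over $S$ of a Lipschitz function. Since $\Phi_k(w_k)\neq0$, the chain rule and \eqref{green} show that the subdifferential of $|\Phi_k|$ in $(c,e)$ is contained in $\lambda_k\partial\phi(c_k,e_k)-(E^*p_k(0),\nu_k)$. This gives (b).

Now keep $(c,e)=(c_k,e_k)$ and fix a small $\theta>0$. Choose $O_j\subset O$ with $1_{O_j}\to\theta1_O$ weakly-$*$ in $L^\infty$, and use the control equal to $v$ on $O_j$ and to $u_k$ elsewhere. For large $j$ the resulting triples lie in $Z$. By \eqref{bounds}, compactness and uniqueness, their states converge uniformly to $x^{c_k,\theta}$. Their distance to $w_k$ is at most $\meas O_j$, which tends to $\theta\meas O$.

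Hence replacing $x_k$ by $x^{c_k,\theta}$ decreases $|\Phi_k|$ by at most $2\epsilon_k\theta\meas O$. Divide by $\theta$, let $\theta\downarrow0$ and use \eqref{green}. We obtain $\int_Q\la p_k,F\ra\leq2\epsilon_k\meas O$. As $O$ is arbitrary, (a) follows.
\end{proof}

\section{Maximum Principle for $(P)$}\label{MP}

To take limits in Proposition \ref{nco} we need an $L^1$ bound for $\eta_k^i$, although the coefficients $\beta_k^i\geq0$ are not uniformly bounded. We begin with constant normals and no diffusion. The first lemma is a continuous time counterpart of the theorem of G\"unt\"urk and Thao \cite{GT} that orbits of products of projections have finite length; see also \cite{Mesh}.

\begin{lemma}\label{length}
Let $a^i$, $i\in J$, be finitely many nonzero vectors of $\R^n$. There is a constant $K$ such that, for all $\tau>0$ and all nonnegative $\beta^i\in L^1(0,\tau)$, the solutions of
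\begin{equation}\label{frozen}
\dot y=-\sum_{i\in J}\beta^i(t)\la a^i,y\ra a^i
\end{equation}
satisfy $\displaystyle\sum_{i\in J}\int_0^\tau\beta^i|\la a^i,y\ra|\,dt\leq K|y(0)|$.
\end{lemma}

\begin{proof}
We use induction on the number of vectors, the empty family being trivial. Write $h^i=\la a^i,y\ra$. The component of $y$ orthogonal to $Y=\operatorname{span}\{a^i\}$ plays no role, so we assume that $0\neq y(0)\in Y$. We have
\begin{equation}\label{diss}
\frac d{dt}|y|^2=-2\sum_i\beta^i(h^i)^2.
\end{equation}
Choose $\theta>0$ such that $\max_i|\la a^i,v\ra|/|a^i|\geq2\theta|v|$ for $v\in Y$. Call $[s,s']$ a \emph{stage} if $|y-y(s)|\leq\theta|y(s)|$ on it, and a \emph{complete} stage if equality holds at $s'$.

On a stage there is an index $i$ with $|h^i|\geq\theta|a^i||y(s)|$ throughout. By \eqref{diss},
$$|a^i|\int_s^{s'}\beta^i|h^i|\leq\frac{|y(s)|}{2\theta}.$$
Regard the $i$-th term of \eqref{frozen} as a forcing term for the system formed by the others. Variation of constants, Fubini's theorem and the induction hypothesis give
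$$\sum_{j\neq i}\int_s^{s'}\beta^j|h^j|\leq K\Big(|y(s)|+|a^i|\int_s^{s'}\beta^i|h^i|\Big).$$
Thus a stage contributes at most $K_2|y(s)|$ to the sum we are estimating, where $K_2$ depends only on the vectors.

We claim that there is $\rho<1$, also depending only on the vectors, such that $|y(s')|\leq\rho|y(s)|$ for every complete stage. Otherwise there is a sequence of complete stages with $|y(s)|=1$ and $|y(s')|\to1$. On each of them put $\alpha^i(t)=\int_s^t\beta^ih^i$, so that $y=y(s)-\sum_i\alpha^ia^i$. Use $\int_s^t\sum_i|\dot\alpha^i|$ as the new time, and extend the functions by constants to $[0,K_2]$. The $\alpha^i$ become $1$-Lipschitz, and \eqref{diss} says that $\sum_i\int|h^i||\dot\alpha^i|\to0$.

Pass to a uniformly convergent subsequence. By weak lower semicontinuity, the limit satisfies $h^i\dot\alpha^i=0$ a.e. Since $\dot h^i=0$ a.e. on $\{h^i=0\}$, it follows that
$$|\dot y|^2=-\sum_i\dot\alpha^i\dot h^i=0\quad\mbox{a.e.}$$
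This contradicts $|y(K_2)-y(0)|=\theta$ and proves the claim.

A solution of \eqref{frozen} is continuous and does not vanish. So $[0,\tau]$ splits into finitely many stages, all complete except possibly the last. Summing over them gives the constant $K_2/(1-\rho)$.
\end{proof}

We turn this bound into a convex function by taking a supremum over all coefficients. This is the usual device in converse Lyapunov theorems for linear inclusions \cite{MoPy}. Convex gauges adapted to the faces of a polyhedron were used for the Skorokhod problem by Dupuis and Ishii \cite{DI}.

\begin{lemma}\label{lyap}
Let $(t_0,x_0)$, $J$ and $A(t,x)$ be as in A2. There are a seminorm $V$ on $\R^J$ and a neighbourhood $\mathcal O$ of $(t_0,x_0)$ with the following property. If $(t,x)\in\mathcal O$, $p\in\R^n$, $h=A(t,x)^*p$ and $\zeta\in\partial V(h)$, then
\begin{equation}\label{coercive}
\big\la\zeta,A(t,x)^*\nabla\psi^i(t,x)\big\ra\,h^i\geq\tfrac12|h^i|\qquad\mbox{for all }i\in J.
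\end{equation}
Moreover, $\psi^i<0$ on $\mathcal O$ for $i\notin J$.
\end{lemma}

\begin{proof}
Let $A_0=A(t_0,x_0)$. Its columns $a^i$ are nonzero by A2. Define $V_0(y_0)$ as the supremum, over all $\tau$ and $\beta^i$, of the sum in Lemma \ref{length} for the solution starting at $y_0$. For fixed coefficients that sum is a seminorm in $y_0$. Hence $V_0$ is a seminorm, finite by Lemma \ref{length}, and it vanishes on $\ker A_0^*$.

Take $\beta^i=1$ and the other coefficients zero on $[0,s]$, and continue arbitrarily afterwards. For $\zeta_0\in\partial V_0(y_0)$ this gives
\begin{align*}
V_0(y_0)&\geq\int_0^s|\la a^i,y\ra|+V_0(y(s))\\
&\geq\int_0^s|\la a^i,y\ra|+V_0(y_0)-\la\zeta_0,a^i\ra\int_0^s\la a^i,y\ra.
\end{align*}
Dividing by $s$ and letting $s\downarrow0$, we find
\begin{equation}\label{V0}
\la\zeta_0,a^i\ra\la a^i,y_0\ra\geq|\la a^i,y_0\ra|.
\end{equation}

Let $H=(\ker A_0)^\perp$ be the range of $A_0^*$. Define $V$ on $H$ by $V(A_0^*y)=V_0(y)$, and extend it to $\R^J$ by orthogonal projection onto $H$. By A2, for $(t,x)$ near $(t_0,x_0)$ the vector $h=A(t,x)^*p$ lies in $H$, say $h=A_0^*y_0$. If $\zeta\in\partial V(h)$, then $A_0\zeta\in\partial V_0(y_0)$, and \eqref{V0} reads $\la\zeta,A_0^*a^i\ra h^i\geq|h^i|$. The subgradients of $V$ are uniformly bounded, so continuity of the gradients gives \eqref{coercive} on a small neighbourhood. The last assertion also follows by continuity.
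\end{proof}

\begin{proposition}\label{L1}
For all large $k$,
$$\sum_i\|\eta_k^i\|_{L^1(Q)}+\|\partial_tp_k+\Delta p_k\|_{L^1(Q)}+\sup_t\|p_k(t)\|_{L^1(\Omega)}\leq K.$$
The sequence $\{p_k\}$ is relatively compact in $X$.
\end{proposition}

\begin{proof}
Cover $\mathcal K$ by finitely many neighbourhoods $\mathcal O_j$ from Lemma \ref{lyap}. Choose smooth functions $\chi_j\geq0$, compactly supported in $\mathcal O_j$, whose sum is $1$ near $\mathcal K$. For large $k$ we have $\sum_j\chi_j(t,x_k)=1$ on $Q$. We now drop the index $k$.

Fix $0\leq s<s'\leq T$ and set
$$Q'=\,]s,s'[\,\times\Omega,\qquad F=\partial_tp+\Delta p,\qquad
\mathcal N=\|p\|_{L^{q'}(Q')}+\|Dp\|_{L^{q'}(Q')}.$$
Consider one neighbourhood $\mathcal O_j$, with its index set $J$ and seminorm $V$. Write $\chi=\chi_j(t,x)$, $A=A(t,x)$ and $h=A^*p$, all evaluated along the state. From \eqref{bounds}, F1 and A1,
\begin{equation}\label{frame}
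\|\partial_t\chi\|_q+\|D\chi\|_\infty+\|\partial_tA\|_q+\|D^2A\|_q+\|DA\|_\infty+\|B\|_q\leq K.
\end{equation}
The bound for $D^2A$ is the only place where the Lipschitz continuity of $\nabla^2\psi^i$ is used.

The function $h$ has the same Sobolev regularity as $p$. It satisfies $\partial_{\bf n}h=0$, because $x$ and $p$ do. Where $\chi\neq0$ we have $\eta^i=0$ for $i\notin J$, and the product rule gives
\begin{equation}\label{heq}
\partial_th+\Delta h=\sum_{i\in J}\beta^ih^iA^*a^i+r,
\end{equation}
with
$$r=A^*(Bp+m)+(\partial_tA+\Delta A)^*p+2\sum_{\iota=1}^d(D_\iota A)^*D_\iota p.$$
By \eqref{frame} and the bound for $\|m\|_1$, we have $\|r\|_{L^1(Q')}\leq K(1+\mathcal N)$.

Let $V_\varepsilon$ be mollifications of $V$. They are smooth and convex, and their gradients are uniformly bounded. Integrate by parts and discard the term $-\int\chi\sum_\iota\la\nabla^2V_\varepsilon(h)D_\iota h,D_\iota h\ra$, which is nonpositive. We get
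\begin{multline*}
\int_{Q'}\chi\la\nabla V_\varepsilon(h),\partial_th+\Delta h\ra
\leq\Big[\int_\Omega\chi V_\varepsilon(h)\Big]_s^{s'}\\
-\int_{Q'}V_\varepsilon(h)\,\partial_t\chi+K\int_{Q'}|D\chi||Dh|.
\end{multline*}
Along a sequence $\varepsilon\downarrow0$, $\nabla V_\varepsilon(h)$ converges weakly-$*$ to some $\zeta$. The subgradient inequality passes to the limit, so $\zeta\in\partial V(h)$ a.e. Since $0\leq V(h)\leq K|p|$ and $|Dh|\leq K(|p|+|Dp|)$, we obtain
$$\int_{Q'}\chi\la\zeta,\partial_th+\Delta h\ra\leq K\big(\|p(s')\|_1+\mathcal N\big).$$
On the other hand, by \eqref{heq} and \eqref{coercive}, the integrand is at least $\frac12\chi\sum_i|\eta^i|-K|r|$. Summing over the neighbourhoods, we conclude that
\begin{equation}\label{kato}
\sum_i\|\eta^i\|_{L^1(Q')}+\|F\|_{L^1(Q')}\leq K\big(1+\|p(s')\|_1+\mathcal N\big).
\end{equation}
The bound for $F$ here follows from the bound for the $\eta^i$ and \eqref{adj}.

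It remains to absorb $\mathcal N$. For $s\leq t<s'$,
\begin{multline*}
p(t,\omega)=\int_\Omega\Gamma(s'-t,\omega,\omega')p(s',\omega')\,d\omega'\\
-\int_t^{s'}\!\!\int_\Omega\Gamma(\tau-t,\omega,\omega')F(\tau,\omega')\,d\omega'd\tau.
\end{multline*}
By F3, $\|\Gamma(\tau,\cdot,\omega')\|_{W^{1,q'}(\Omega)}\leq K\tau^{-1/2-d/(2q)}$. Minkowski's inequality then gives
\begin{gather*}
\mathcal N\leq K(s'-s)^{\frac12-\frac{d+2}{2q}}\big(\|p(s')\|_1+\|F\|_{L^1(Q')}\big),\\
\sup_{s\leq t\leq s'}\|p(t)\|_1\leq\|p(s')\|_1+\|F\|_{L^1(Q')}.
\end{gather*}
The exponent is positive because $q>d+2$. If $s'-s$ is below a threshold independent of $k$, the term containing $F$ can be absorbed in \eqref{kato}. All the quantities in the statement, restricted to $[s,s']$, are then at most $K(1+\|p(s')\|_1)$. Starting from $p(T)=0$, a fixed number of such steps covers $[0,T]$.

For compactness (compare \cite{BP}), consider the map that sends $(\tau,\omega')\in\bar Q$ to the function $(t,\omega)\mapsto1_{\{t<\tau\}}\Gamma(\tau-t,\omega,\omega')$. By F3, these functions and their space gradients are bounded in $L^r(Q)$ for some $r>q'$. By Vitali's theorem, the map is continuous for the norm of $X$, so its range is compact. The representation formula with $s'=T$ places each component of $p_k$ in a fixed multiple of the closed absolutely convex hull of that range. This hull is compact.
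\end{proof}

We now take limits. Along a subsequence:
\begin{itemize}
\item $p_k\to p$ in $X$, and $(p_k,Dp_k)\to(p,Dp)$ a.e.;
\item $x_k\to\hat x$ weakly in $W$, and $\xi_k^i\to\xi^i$ weakly in $L^q$;
\item $\eta^i_k\to\eta^i$, $\mu_k\to\mu$ and $p_k(0)\to p_0$ weakly-$*$, as measures on $\bar Q$, $\Sigma$ and $\bar\Omega$ respectively;
\item $(\lambda_k,\nu_k)\to(\lambda,\nu)$.
\end{itemize}
Then $a_k^i\to a^i$ uniformly and $B_k\to B$ weakly in $L^q$, where
\begin{equation}\label{aB}
a^i=\nabla\psi^i(t,\hat x),\qquad B=-\nabla f(t,\omega,\hat x,\hat u)^*+\sum_i\xi^i\nabla^2\psi^i(t,\hat x).
\end{equation}
The measures $\mu_k$ are nonnegative, so their masses converge, and \eqref{norm} gives $\lambda^2+|\nu|^2+\mu(\Sigma)^2=1$.

On a compact set where $\psi^i(t,\hat x)<0$, both $\xi_k^i$ and $\eta_k^i$ vanish for large $k$. Hence $\xi^i$ and $\eta^i$ are null where $\psi^i(t,\hat x)<0$. On a compact set where $g(\sigma,\hat x(\sigma))<0$, the density of $\mu_k$ with respect to $\pi$ tends to zero uniformly. Hence $\mu$ is null where $g(\sigma,\hat x(\sigma))<0$.

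The state equation \eqref{state} passes to the limit. In \eqref{Psi}, written for $\hat x$, the left-hand side vanishes a.e. on $\{\Psi^i=0\}$. Multiplying by $\xi^i$, summing and using \eqref{pli}, we find $\kappa^2|\xi|\leq K(1+|D\hat x|^2)$. So $\xi\in L^\infty(Q)$.

Let $z\in W^{1,q}(Q;\R^n)$; such a function is continuous on $\bar Q$. Testing \eqref{adj} with $z$ gives
\begin{multline*}
\int_Q\big(\la p_k,\partial_tz\ra+\la Dp_k,Dz\ra+\la B_kp_k,z\ra\big)\\
+\sum_i\int_Q\la a_k^i,z\ra\eta_k^i+\ell_k(z)=-\int_\Omega\la p_k(0),z(0)\ra.
\end{multline*}
Every term converges, the term $\ell_k(z)$ by \eqref{ell}. The limit is condition c) below.

Next, $\xi_k^i|\la a_k^i,p_k\ra|=\frac12\psi^i(t,x_k)_+|\eta_k^i|$. By Proposition \ref{L1} and the uniform convergence of $x_k$, the integral of the right-hand side tends to zero. On the left, one factor converges weakly in $L^q$ and the other strongly in $L^{q'}$. Thus $\xi^i\la a^i,p\ra=0$ a.e.

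For the sign condition, let $\Theta(p)=(1+|p|^2)^{1/2}$. Where $m_k=0$, equation \eqref{adj} gives
\begin{multline}\label{entropy}
(\partial_t+\Delta)\Theta(p_k)-\sum_{j=1}^d\la\nabla^2\Theta(p_k)D_jp_k,D_jp_k\ra-\la\nabla\Theta(p_k),B_kp_k\ra\\
=\frac1{\Theta(p_k)}\sum_i\la a_k^i,p_k\ra\eta_k^i\geq0.
\end{multline}
Test this with a nonnegative $\chi\in C_c^\infty(Q\setminus\Sigma)$. The first and third terms converge, because $\nabla\Theta$ is bounded and continuous and $p_k\to p$ in $L^{q'}$. Fatou's lemma applies to the second. This gives the inequality in e) below.

When $d=0$ the faces can be separated. In that case Proposition \ref{L1} bounds the variations of $p_k$ and of $h_k=\la a_k^i,p_k\ra$. By Helly's theorem we may assume that $p_k\to p$ and $h_k\to h=\la a^i,p\ra$ at every point. We may also assume that $(|\dot h_k|+|\eta_k^i|)\,dt$ converges weakly-$*$ to a measure $\varpi\geq|\eta^i|$. Since $h_k\eta_k^i\geq0$, for any interval $L$ and any $\tau\in L$,
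$$h_k(\tau)\int_L\eta_k^i\geq-\int_L|\dot h_k|\int_L|\eta_k^i|.$$
If the ends of $L$ are not atoms of $\varpi$, the limit is $h(\tau)\eta^i(L)\geq-\varpi(L)^2$. Divide by $\varpi(L)$ and let $L$ shrink symmetrically to $\tau$. The differentiation theorem for measures gives $h\,(d\eta^i/d\varpi)\geq0$ at $\varpi$-almost every point that is not an atom. So the nonatomic part of $h\,d\eta^i$ is nonnegative.

Finally, condition (a) of Proposition \ref{nco} passes to the limit almost everywhere for $v$ in a countable dense subset of $U$, and then for all $v\in U$ by continuity. Condition (b) passes to the limit because $\partial\phi$ is locally bounded and $\partial\phi$ and $N_S$ have closed graphs. We have proved the following theorem.

\begin{theorem}\label{main}
Let $d\geq0$ and $q>d+2$. Let $(\hat c,\hat x,\hat u)$, with $\hat x\in W$, be a local minimizer of $(P)$, and assume A1--A5. Set
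$$I_b^i=\{(t,\omega)\in\bar Q:\ \psi^i(t,\hat x(t,\omega))<0\},\qquad i=1,\dots,I.$$
Then there exist
\begin{itemize}
\item $\lambda\geq0$, $\nu\in\R^{l'}$, $p\in X$ and finite $\R^n$-valued measures $p_0$, $p_T$ on $\bar\Omega$,
\item nonnegative functions $\xi^i\in L^\infty(Q)$ and finite signed Radon measures $\eta^i$ on $\bar Q$, both null in $I_b^i$,
\item a finite measure $\mu\geq0$ supported in $\{\sigma\in\Sigma:\ g(\sigma,\hat x(\sigma))=0\}$,
\end{itemize}
such that, with $a^i$ and $B$ given by \eqref{aB}:
\begin{itemize}
\item[{\bf a)}] $\lambda+|\nu|+\mu(\Sigma)\neq0$;

\item[{\bf b)}] $\partial_t\hat x-\Delta\hat x=f(t,\omega,\hat x,\hat u)-\sum_i\xi^ia^i$ a.e. in $Q$;

\item[{\bf c)}] for every $z\in W^{1,q}(Q;\R^n)$,
\begin{multline*}
\int_Q\big(\la p,\partial_tz\ra+\la Dp,Dz\ra+\la Bp,z\ra\big)+\sum_i\int_{\bar Q}\la a^i,z\ra\,d\eta^i\\
+\int_\Sigma\la\nabla g(\sigma,\hat x),z\ra\,d\mu=\int_{\bar\Omega}\la z(T),dp_T\ra-\int_{\bar\Omega}\la z(0),dp_0\ra;
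\end{multline*}

\item[{\bf d)}] $\xi^i\la a^i,p\ra=0$ a.e. in $Q$, for every $i$;

\item[{\bf e)}] with $\Theta(p)=(1+|p|^2)^{1/2}$, for every nonnegative $\chi\in C_c^\infty(Q\setminus\Sigma)$,
$$\int_Q\Theta(p)(\Delta\chi-\partial_t\chi)\geq\int_Q\chi\Big(\sum_{j=1}^d\la\nabla^2\Theta(p)D_jp,D_jp\ra+\la\nabla\Theta(p),Bp\ra\Big);$$
if $d=0$, then in addition $p$ has bounded variation and the nonatomic part of each measure $\la a^i,p\ra\,d\eta^i$ is nonnegative;

\item[{\bf f)}] for a.e. $(t,\omega)\in Q$ and all $u\in U$,
$$\la p,f(t,\omega,\hat x,u)\ra\leq\la p,f(t,\omega,\hat x,\hat u)\ra;$$

\item[{\bf g)}] $-p_T=\Lambda^*\nu$ and $(E^*p_0,\nu)\in\lambda\partial\phi(\hat c,\Lambda\hat x(T))+N_S(\hat c,\Lambda\hat x(T))$.
\end{itemize}
\end{theorem}

Condition c) is the weak form of
$$\partial_tp+\Delta p=Bp+\sum_ia^i\eta^i+\nabla g\,\mu,$$
with Neumann conditions and end values $p_0$, $p_T$. As \eqref{entropy} shows, the inequality in e) expresses $\sum_i\la a^i,p\ra\eta^i\geq0$ without multiplying a measure by a discontinuous function.

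Under the hypotheses of \cite{PFS23} the optimal trajectory is Lipschitz, and A1--A5 hold with $d=0$. Setting $p(0)=p_0$ and $p(T)=p_T=-\nu$ turns a)--g) into the conditions with the same labels in \cite[Theorem 4.1]{PFS23}, with e) read on the nonatomic parts.

At an atom, the product in e) depends on the value assigned to $p$, and it can be negative. For instance, let $d=0$, $n=2$ and $\psi^i=\la a^i,x\ra$, with unit vectors such that $\la a^1,a^2\ra=1/2$. Take $f=a^1+a^2$, $x(0)=0$, a free end point and the cost $-\la3a^1-a^2,x(T)\ra$. Then $\hat x=0$, $\xi^1=\xi^2=1$, and d) forces $p=0$ a.e. With $\lambda=1$ we get $p(T)=3a^1-a^2$, so $\eta^2(\{T\})=-1$, while $\la a^2,p(T)\ra=1/2$.

\medskip

Consider now the free end point problem $(P_f)$, in which $\Sigma=\emptyset$ and $S=C_0\times\R^{l'}$. If $\lambda=0$, then g) gives $\nu=0$, contrary to a). The multipliers $(\lambda_k,\nu_k,p_k,\eta_k)$ may therefore be divided by $\lambda$ before the passage to the limit, which yields the following.

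\begin{corollary}\label{free}
Let $(\hat c,\hat x,\hat u)$ be a local minimizer of $(P_f)$ and assume A1--A5. Then the conclusions of Theorem \ref{main} hold with $\lambda=1$ and $\mu=0$.
\end{corollary}

\section{Examples}\label{Ex}

In both examples $d=1$, $n=2$ and $\Sigma=\emptyset$. The initial state is fixed and the final state is free: $S=\{1\}\times\R$ and $Ec=c\,\hat x(0)$. The cost is the scalar $\Lambda x(T)$. Conditions a) and g) then allow us to take $\lambda=\nu=1$.

\medskip
\noindent{\bf A measure on a free boundary}

Let $C$ be an equilateral triangle with a vertex at the origin, as in a model with three phases. The unit outer normals $a^1,a^2$ at this vertex satisfy $\la a^1,a^2\ra=-1/2$, an angle excluded in \cite{PFS23}. The vector $v=-(a^1+a^2)$ points into $C$.

Let $\Omega=\,]0,2[$. Choose $w\in C^2[0,2]$ with $w=0$ on $[0,1]$, $w'(2)=0$, and $w(\omega)v\in\operatorname{int}C$ for $\omega>1$. Let $U$ be bounded with $0\in U$, and put
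$$f=u-\big(w''(\omega)+1_{]0,1[}(\omega)\big)v.$$
The control $\hat u=0$ produces the stationary state $\hat x=wv$, with $\xi^1=\xi^2=1$ for $\omega<1$.

For $j\geq1$, let $s_j(\omega)=\sin\big((j-\frac12)\pi(\omega-1)\big)$ on $[1,2]$ and $s_j=0$ on $[0,1]$. Take $\Lambda x=-\int_\Omega\la b,x\ra s_1\,d\omega$ with $b\neq0$, and suppose that $\hat u=0$ is optimal.

By d), $p=0$ for $\omega<1$. Since $p(t,\cdot)$ is continuous for a.e. $t$, we have $p(t,1)=0$. Test c) with $z=\zeta(t)s_j(\omega)$, where $\zeta$ is smooth, $\R^2$-valued and zero at $t=0$. These functions vanish on the supports of the $\eta^i$. The coefficients $p_j(t)=\int_\Omega p\,s_j\,d\omega$ therefore satisfy
$$\dot p_j=(j-\tfrac12)^2\pi^2p_j,\qquad p_j(T)=b\int_\Omega s_1s_j\,d\omega.$$
Hence $p=e^{-\pi^2(T-t)/4}s_1(\omega)\,b$. Returning to c), we find that in $Q$
$$a^1\eta^1+a^2\eta^2=\frac\pi2\,e^{-\pi^2(T-t)/4}\,b\ dt\otimes\delta_{\{\omega=1\}}.$$
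The multipliers are thus singular and concentrated on the free boundary. Condition f) shows that $\hat u=0$ can be optimal only if $\la b,u\ra\leq0$ for all $u\in U$.

\medskip
\noindent{\bf H\"older Hessians are not enough}

Let $\Omega=\,]0,\pi[$, $I=1$ and $\psi(x)=F(x_1)-x_2$, where
$$F''(s)=2+\sum_{j\geq1}2^{-j}\cos(2^js).$$
The function $F''$ is positive and H\"older of every exponent below one. It is nowhere differentiable \cite{Hardy}, so it has unbounded variation on every interval. Put
$$\hat x(t,\omega)=(\cos\omega,F(\cos\omega)),\qquad a=\nabla\psi(\hat x),\qquad f=a-\Delta\hat x,\qquad U=\{0\}.$$
Then $\hat x\in W$ solves the inclusion with $\xi=1$. Since $C$ is convex and $f$ does not depend on $x$, this is the only solution with its initial state, and so it is optimal for any cost. All of A1--A5 hold except the Lipschitz continuity of $\nabla^2\psi$.

Let $e_1=(1,F'(\cos\omega))/|a|$ and $e_2=a/|a|$. This is a $C^1$ orthonormal frame, and
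$$e_1'=\varkappa e_2,\qquad e_2'=-\varkappa e_1,\qquad\varkappa(\omega)=\frac{F''(\cos\omega)\sin\omega}{1+F'(\cos\omega)^2}.$$
The continuous function $\varkappa$ has unbounded variation on every subinterval of $\Omega$. Take $\Lambda x=-\int_\Omega\la e_1,x\ra\,d\omega$, and suppose that multipliers as in Theorem \ref{main} exist.

By d), $p=re_1$ for a scalar function $r$ with $r,Dr\in L^{q'}(Q)$. This function is not zero almost everywhere, since otherwise c) with $z=te_1$ would read $0=T\pi$. Now take $z=\zeta e_2$ with $\zeta\in C_c^\infty(Q)$. Condition c) becomes
$$\int_Qr\varkappa\,D\zeta=\int_Q\big(\varkappa\,Dr-\la Bp,e_2\ra\big)\zeta-\int_Q|a|\,\zeta\,d\eta.$$
The right-hand side is bounded by $K\|\zeta\|_\infty$. So $D(r\varkappa)$ is a finite measure, and $r(t,\cdot)\varkappa$ has bounded variation for a.e. $t$.

Choose such a $t$ for which $r(t,\cdot)$ is absolutely continuous and not identically zero. On an interval where $r(t,\cdot)$ stays away from zero, $\varkappa$ then has bounded variation, a contradiction. Thus $C^2$ functions, which suffice for $d=0$, do not suffice for $d=1$, and the Lipschitz condition in A1 cannot be replaced by a H\"older condition of any exponent below one.

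\end{document}
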